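\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\boldsymbol\beta}
\newcommand{\A}{\mathcal A}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{The measurement cost of block-sparse recovery in mixed norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block sparsity is known to save a logarithm. Suppose that $k$ out of $M$ blocks of length $g$ are active, and put $L=\log(M/k)$. If $g\ge L$, then $\ell_{2,1}$-minimization succeeds with $O(kg)$ linear measurements, where plain sparse recovery takes $O(kgL)$. We study what happens to this saving when the blocks are measured in $\ell_q$.

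For $q>2$, part or all of it is lost. If $g\ge L$ and $k\ge L^{10}$, every matrix and decoder with a uniform constant-factor $\ell_{q,1}/\ell_{q,1}$ guarantee need $kgL^{1-2/q}$ measurements, up to a power of $\log L$. So does exact recovery of all block-sparse vectors by $\ell_{q,1}$-minimization. In this range, and up to the same factor, $\ell_{\infty,1}$-minimization therefore gains nothing over basis pursuit, whatever the matrix. Using expanders, we match the lower bound up to powers of $\log L$ for $q=\infty$, and for finite $q>2$ when $k$, $g$ and $M/k$ are all polynomially large in the dimension $p$. In that regime the optimal number of measurements is $kg(\log p)^{\max\{0,1-2/q\}+o(1)}$ for every fixed $1\le q\le\infty$.
\end{abstract}

\section{Introduction}

In \emph{block-sparse recovery} we observe $\X\x^\star$, where $\X\in\R^{n\times p}$ and the $p=Mg$ coordinates are split into $M$ blocks of size $g$. The vector $\x^\star$ is close to one with at most $k$ nonzero blocks. The norms that reflect this structure are the mixed norms $\|\x\|_{q,1}=\sum_{j\le M}\|\x(j)\|_q$, where $\x(j)\in\R^g$ is the $j$th block. A decoder $\Delta$ has the \emph{$\ell_{q,1}/\ell_{q,1}$ guarantee} with constant $C$ if
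\begin{equation}\label{eq:guar}
\|\x^\star-\Delta(\X\x^\star)\|_{q,1}\le C\,\sigma_k(\x^\star)\qquad\text{for all }\x^\star\in\R^p.
\end{equation}
Here $\sigma_k$ is the $\ell_{q,1}$-distance to the $k$-block sparse vectors. The standard decoder is the convex program
\begin{equation}\label{eq:BP}
\min_{\x}\|\x\|_{q,1}\quad\text{subject to: }\X\x=\X\x^\star .
\end{equation}

\noindent\textbf{Measurement matrices for block sparsity:}
Basis pursuit ignores the blocks and recovers every $kg$-sparse vector from $O(kg\log(eM/k))$ measurements, which may be Gaussian \cite{CRT} or come from an expander \cite{BGIKS}. For $q=2$, Gaussian matrices reduce this to $O(kg+k\log(eM/k))$ \cite{EM,BCDH}; see \cite{DU} for lower bounds. For $q=1$, Indyk and Razenshteyn \cite{IR} obtain \eqref{eq:guar} from $O(kg(1+\log_g(M/k)))$ measurements, and \cite{BBC} supplies an efficient decoder. In both cases the logarithm disappears once the blocks are long enough.

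Kyrillidis et al.\ \cite{KBH} proposed to state the error in the norm that defines the model. They proved \eqref{eq:guar} for the program \eqref{eq:BP} with $q=2$ and expander matrices, and they named other objectives as a direction for further work. That is our starting point.

\medskip
\noindent\textbf{The choice of the block norm:}
Besides $q=2$ \cite{YL}, the most common choice is $q=\infty$ \cite{TVW,Tropp}, for which \eqref{eq:BP} is a linear program. Intermediate values appear in \cite{ZRY}, and \cite{JKNP} gives recovery conditions for general block norms. Negahban and Wainwright \cite{NW} showed that, for support recovery with Gaussian designs, the $\ell_{\infty,1}$ penalty can do worse than the Lasso. Such results concern one ensemble and one estimator. They leave open whether a better matrix or decoder reaches $O(kg)$ measurements for every $q$.

\subsection{Contributions}

We show that for $q>2$ none does. Write $L=\log(M/k)$. If $g\ge L$ and $k\ge L^{10}$, then a constant-factor guarantee \eqref{eq:guar} requires $kgL^{1-2/q}$ rows, up to a power of $\log L$. The matrix and the decoder are arbitrary, and the blocks may be arbitrarily long. To our knowledge, no lower bound of larger order than $kg+kL$ was previously available.

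The exponent $1-2/q$ is the right one. For $q=\infty$ it is attained by an expander tensored with the identity. For finite $q>2$ and polynomially related parameters, it is attained by an expander of degree about $L^{1-1/q}$ stacked on a Gaussian matrix. In both cases the decoder is \eqref{eq:BP}. Gaussian matrices alone can lose a power of $g$; see Section~\ref{sec:comp}.

\section{Preliminaries}

Coordinates are pairs $(j,a)\in[M]\times[g]$, and $z_{\cS}$ is the restriction of $z$ to a set $\cS$ of coordinates. The exponent conjugate to $q$ is $q'$, so the norm dual to $\|\cdot\|_{q,1}$ is $\max_j\|f(j)\|_{q'}$. Logarithms are natural, and $\lesssim$ hides absolute constants. A binary matrix with $d$ ones per column is an \emph{$(s,d,\epsilon)$-expander} if any $m\le s$ columns meet at least $(1-\epsilon)dm$ rows.

\medskip
\noindent\textbf{The null-space property:}
Suppose that
\begin{equation}\label{eq:NSP}
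\|z_{\cS}\|_{q,1}\le\tfrac14\|z\|_{q,1}\qquad\text{for all }z\in\ker\X\text{ and all unions $\cS$ of $k$ blocks.}
\end{equation}
Then \eqref{eq:BP} satisfies \eqref{eq:guar} with $C=4$. Indeed, if $\cS$ consists of the $k$ largest blocks of $\x^\star$, the error $z$ obeys $\|z\|_{q,1}\le2\|z_{\cS}\|_{q,1}+2\sigma_k(\x^\star)$ by the triangle inequality, as in \cite{KBH}.

\medskip
\noindent\textbf{A moment inequality:}
We use the following form of Rosenthal's inequality.

\begin{lemma}\label{lem:ros}
Let $2\le r<\infty$ and $\theta>0$. Let $\xi_1,\dots,\xi_k\in\R^g$ be independent, with $\|\xi_l\|_\infty\le1/\theta$ and $\sum_l\E\,\xi_l(a)^2\le2/\theta^2$ for every $a$. Let $\chi_l\in\{0,1\}$ be arbitrary random variables, and let $\varepsilon_l$ be independent uniform signs, independent of $(\xi,\chi)$. Then, for an absolute constant $c$,
\[
\E\Big\|\sum_l\varepsilon_l\chi_l\xi_l\Big\|_r^r\le(cr)^r\,\theta^{2-r}\sum_l\E\|\xi_l\|_2^2 .
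\]
\end{lemma}

\begin{proof}
By Jensen's inequality in the signs, the left side does not decrease when all $\chi_l$ are replaced by $1$. For independent symmetric variables, $\E|\sum Y_l|^r\le(cr)^r\big[(\sum\E Y_l^2)^{r/2}+\sum\E|Y_l|^r\big]$ \cite{JSZ}. Apply this in each coordinate and sum.
\end{proof}

\section{Problem statement}

Let $n_q(C)$ be the least number of rows of a real matrix that admits a decoder satisfying \eqref{eq:guar}.

\medskip
\noindent\textsc{Question:} {\it For long blocks and constant $C$, for which $q$ is $n_q(C)$ of order $kg$? For the other $q$, how much of the factor $\log(M/k)$ must be paid?}

\section{Main results}

The first theorem holds for all matrices.

\begin{theorem}\label{thm:lower}
Let $2\le q\le\infty$ and $C\ge1$, and assume that
\[
D:=\min\{g,\ \log(M/k),\ k^{1/10}\}\ge2 .
\]
Suppose that $\X\in\R^{n\times p}$ admits a decoder satisfying \eqref{eq:guar}, or that \eqref{eq:BP} recovers every $k$-block sparse vector exactly (in which case take $C=1$). Then
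\[
n\ \gtrsim\ \frac{kg\,D^{1-2/q}}{C^2\log^{16}D}.
\]
\end{theorem}

The second provides matrices for the convex program.

\begin{theorem}\label{thm:upper}
In each of the following cases, there is a matrix with $n$ rows for which \eqref{eq:BP} satisfies \eqref{eq:guar} with $C=4$.
\begin{itemize}
\item[(i)] For every $1\le q\le\infty$, with $n\lesssim kg\log(eM/k)$.
\item[(ii)] For $2<q<\infty$, provided that $M\ge2k$, $\Lambda:=\log(p/k)\ge3$ and $g\ge\Lambda^5$, with
\[
n\lesssim kg\Big(\Lambda^{1-2/q}+(\Lambda/\log g)^{\frac{q-2}{q-1}}\Big)\log^2\Lambda .
\]
\end{itemize}
\end{theorem}

Together they determine the exponent.

\begin{corollary}\label{cor}
Fix $C\ge4$.
\begin{itemize}
\item[(i)] If $L=\log(M/k)\to\infty$, $g\ge L$ and $k\ge L^{10}$, then $n_\infty(C)=kgL^{1-o(1)}$.
\item[(ii)] Fix $1\le q\le\infty$ and $\delta>0$. If $p\to\infty$ and $\min\{k,g,M/k\}\ge p^\delta$, then
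\[
n_q(C)=kg\,(\log p)^{\max\{0,\,1-2/q\}+o(1)}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
For $q>2$, combine the two theorems. The range $q\le2$ follows from known results. Injectivity on $k$ blocks gives $n_q(C)\ge kg$. For $q=1$, the upper bound is \cite[Theorem 10]{IR}, whose approximation factor can be taken below $4$.

Let $1<q\le2$. The low $M^*$-estimate \cite{PT} provides a matrix with $n$ rows whose kernel satisfies $\|z\|_2\lesssim n^{-1/2}w\|z\|_{q,1}$. Here $w=\E\max_j\|\gamma(j)\|_{q'}\lesssim\sqrt{q'}g^{1/q'}+\sqrt{\log M}$, with $\gamma$ standard Gaussian. On a union $\cS$ of $k$ blocks we have $\|z_{\cS}\|_{q,1}\le\sqrt k\,g^{1/q-1/2}\|z\|_2$. Hence \eqref{eq:NSP} holds for large $p$ with $n\lesssim q'kg$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We begin with the intuition. Take a signal with one nonzero entry in each of $k$ random blocks. For rank reasons, its dual certificate should leak squared $\ell_2$-norm $kg/n$ onto a typical block. There are so many blocks that in some of them this leak should be spread over $D$ coordinates. Its $\ell_{q'}$-norm there is $D^{1/2-1/q}\sqrt{kg/n}$, and this has to be bounded.

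The difficulty is that such blocks are exponentially rare, and the certificate of a carefully designed matrix might vanish on them. We show that it can do so only if restricting to those blocks shrinks the volume of the row space, and we arrange beforehand that little shrinking is possible.

Either hypothesis of the theorem implies that
\begin{equation}\label{eq:quot}
\|v\|_{q,1}\le2C\|u\|_{q,1}\qquad\text{whenever $v$ is $k$-block sparse and }\X u=\X v .
\end{equation}
This is immediate under the second hypothesis. Under the first, $\Delta(\X u)=\Delta(\X v)=v$, so $\|u-v\|_{q,1}\le C\|u\|_{q,1}$.

Let $V\subseteq\R^p$ be the row space of $\X$. We may assume $\dim V=n$. Put $R=n/(kg)$; by \eqref{eq:quot}, $R\ge1$. The theorem is therefore trivial unless
\[
D\text{ exceeds a large absolute constant},\qquad R\le D,\qquad C^2\le D,
\]
which we now assume. Set $\ell=\log D$, $r=\min\{q,\ell\}$ and $\eta=1-2/r$. Since $D^\eta\ge e^{-2}D^{1-2/q}$, it suffices to prove
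\begin{equation}\label{eq:goal}
R\gtrsim D^\eta/(C^2\ell^{16}).
\end{equation}

By \eqref{eq:quot} and duality, every $k$-block sparse $v$ has a \emph{certificate} $f_v\in V$ with
\begin{equation}\label{eq:cert}
\langle f_v,v\rangle\ge\frac{\|v\|_{q,1}}{2C},\qquad \|f_v(j)\|_2\le\|f_v(j)\|_{r'}\le\|f_v(j)\|_{q'}\le1\quad\text{for all }j .
\end{equation}
Replacing $f_v$ by $(f_v-f_{-v})/2$, we may assume $f_{-v}=-f_v$.

\subsection{A population of nearly minimal volume}

A \emph{population} is a pair $(\pi,\Omega)$, where $\pi$ is a probability distribution on $[M]$ and $\Omega$ is a set of coordinates. Define
\[
G_{\pi,\Omega}(f)=\sum_{(j,a)\in\Omega}\pi(j)f(j,a)^2,\qquad
\cost(\pi,\Omega)=\frac{\KL(\pi\|\mathrm{unif})}{D}+\frac1g\sum_{(j,a)\notin\Omega}\pi(j).
\]
We write $G_\pi$ when $\Omega$ contains all coordinates, and $G_\pi(\cdot,\cdot)$ for the associated bilinear form. The form $G_0=G_{\mathrm{unif}}/D$ is positive definite. Taking determinants on $V$ relative to $G_0$, let $(\mu,\Omega_0)$ minimize
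\begin{equation}\label{eq:pot}
\frac1n\log\det(G_{\pi,\Omega}+G_0)+200\,\ell\,\cost(\pi,\Omega).
\end{equation}
A minimizer exists by compactness. The first term is nonnegative, and the uniform population with all coordinates has value $\log(1+D)\le2\ell$. Hence $\cost(\mu,\Omega_0)\le1/100$.

Let $\bar\mu$ be the law of the coordinate $\alpha=(j,a)$, with $j\sim\mu$ and $a$ independent and uniform. We write $\E_\alpha$ for expectation under $\bar\mu$. Draw independent $\alpha_1,\dots,\alpha_k\sim\bar\mu$ and independent uniform signs $\varepsilon_l$, and put
\[
T=(\alpha_1,\dots,\alpha_k),\qquad v=\sum_l\varepsilon_l\one_{\Omega_0}(\alpha_l)\,e_{\alpha_l},\qquad f=f_v .
\]

At most $10k$ blocks have $\mu(j)>1/(10k)$. With $L=\log(M/k)$ we have $\KL(\mu\|\mathrm{unif})\le L/100$. By data processing, these blocks have total mass at most $(L/100+\log2)/(L-\log10)\le1/10$. So $\alpha_l$ lies in $\Omega_0$ and is alone in its block with probability at least $1-\frac1{100}-\frac1{10}-\frac1{10}$. It follows that $\E\|v\|_{q,1}\ge k/2$.

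\subsection{Linearizing the certificates}

Define $P_\alpha=\E[f\mid\varepsilon_1=1,\alpha_1=\alpha]\in V$, and let
\[
F(\varepsilon,T)=\sum_l\varepsilon_lP_{\alpha_l}.
\]
Let $f=\sum_mf^{(m)}$ be the Hoeffding decomposition of $f$ in the independent pairs $(\varepsilon_l,\alpha_l)$, grouped by degree. Since $f$ is symmetric in the pairs and odd in $\varepsilon$, we have $f^{(0)}=0$ and $f^{(1)}=F$. From \eqref{eq:cert} and orthogonality we get, for every $j$,
\begin{equation}\label{eq:P}
\|P_\alpha(j)\|_2\le1,\qquad k\,\E_\alpha\|P_\alpha(j)\|_2^2\le1 .
\end{equation}
The diagonal entries $P_\alpha(\alpha)$ satisfy
\begin{equation}\label{eq:trace}
\E_\alpha\big[\one_{\Omega_0}(\alpha)P_\alpha(\alpha)\big]=\frac1k\,\E\langle f,v\rangle\ge\frac1{4C}.
\end{equation}

\begin{lemma}\label{lem:lin}
There are a number $1\le K\lesssim\ell^2$ and a map $(\varepsilon,T)\mapsto\tilde f\in V$ such that, for every $j$,
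\[
\|\tilde f(j)\|_{r'}\le K\quad\text{for all }(\varepsilon,T),\qquad \E\|F(j)-\tilde f(j)\|_2^2\le D^{-7}.
\]
\end{lemma}

\begin{proof}
Put $m_0=\lceil7\ell\rceil$ and $K=4m_0^2$. By the Markov brothers' inequality, $|Q'(0)|\le K\max_{[0,1/2]}|Q|$ for every polynomial $Q$ of degree at most $m_0$. By Hahn--Banach, there is a signed measure $\zeta$ on $[0,1/2]$, of total variation at most $K$, with $\int Q\,d\zeta=Q'(0)$ for all such $Q$.

For $0\le\rho\le1$, the function $f_\rho=\sum_m\rho^mf^{(m)}$ is the average of $f$ after each pair is resampled with probability $1-\rho$. Thus $\|f_\rho(j)\|_{r'}\le1$, and $\tilde f=\int f_\rho\,d\zeta(\rho)$ satisfies the first claim. Moreover, $\tilde f-F=\sum_{m>m_0}c_mf^{(m)}$ with $|c_m|\le K2^{-m_0}$. The second claim follows from orthogonality, since $K^24^{-m_0}\le D^{-7}$ for large $D$.
\end{proof}

\subsection{Lowering the energy}

A \emph{state} $(\pi,\Omega,\A)$ is a population together with a set $\A$ of coordinates. Its \emph{energy} is
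\[
\EE=k\,\E_\alpha\big[\one_\A(\alpha)\,G_{\pi,\Omega}(P_\alpha)\big],
\]
which is at most $1$ by \eqref{eq:P}. The measure $\bar\mu$ and the vectors $P_\alpha$ stay fixed throughout. The next lemma is the core of the proof.

\begin{lemma}\label{lem:key}
Let $1\le\theta\le D$, and let $(\pi,\Omega,\A)$ have energy $\EE$. There is a random state $(\pi',\Omega',\A')$, of energy $\EE'$, such that $\E\pi'=\pi$, $\Omega'\subseteq\Omega$, $\A'\subseteq\A$, and
\begin{itemize}
\item[(a)] $\E\,\bar\mu(\A\setminus\A')\le2/D$;
\item[(b)] $\E\cost(\pi',\Omega')-\cost(\pi,\Omega)\lesssim\ell\,\theta^2\EE/D$;
\item[(c)] $\E\,\EE'\lesssim\ell^3\theta^{-\eta}\EE^{1/r}+1/D$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: pruning.} For $(j,a)\in\Omega$, let $\sigma^2(j,a)=k\,\E_\alpha[\one_\A(\alpha)P_\alpha(j,a)^2]$. Let $\EE_j\le1$ be the sum of these numbers over block $j$, so that $\EE=\sum_j\pi(j)\EE_j$. Define
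\[
\Omega'=\big\{(j,a)\in\Omega:\sigma^2(j,a)\le\min\{\theta^{-2},D/g\}\big\},\qquad
\A^\circ=\{\alpha\in\A:G_\pi(P_\alpha)\le D/k\}.
\]
Block $j$ loses at most $\EE_j(\theta^2+g/D)$ coordinates. Since $g\ge D$, this raises the cost by at most $2\theta^2\EE/D$. By \eqref{eq:P}, $\bar\mu(\A\setminus\A^\circ)\le1/D$. Write
\[
\one_{\A^\circ}(\alpha)\,(P_\alpha)_{\Omega'}=s_\alpha+b_\alpha,
\]
where $s_\alpha$ holds the entries of modulus at most $1/\theta$ and $b_\alpha$ holds the others.

\smallskip
\emph{Step 2: the small entries.} Fix $j$ and let $U=\sum_l\varepsilon_ls_{\alpha_l}(j)$, so that $\E\|U\|_2^2\le\EE_j\le1$. By Lemma~\ref{lem:lin},
\[
k\,\E_\alpha\|s_\alpha(j)\|_2^2=\E\langle F(j),U\rangle\le K\,\E\|U\|_r+D^{-7/2}.
\]
Lemma~\ref{lem:ros} gives $\E\|U\|_r\lesssim r\theta^{-\eta}\EE_j^{1/r}$. Averaging over $j\sim\pi$, we obtain
\begin{equation}\label{eq:small}
k\,\E_\alpha G_\pi(s_\alpha)\lesssim\ell^3\theta^{-\eta}\EE^{1/r}+1/D .
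\end{equation}

\smallskip
\emph{Step 3: a planted experiment.} Put $\tau_j=\theta^2\E_\alpha\|b_\alpha(j)\|_2^2\le\theta^2\EE_j/k\le1$, and
\[
\omega(\alpha,j)=\frac{1+\theta^2\|b_\alpha(j)\|_2^2}{1+\tau_j}\in\Big[\frac12,\ 1+\theta^2\Big].
\]
For the rest of this proof, $T$ has a different law. Draw a block $J\sim\pi$. Given $J$, draw $\alpha_1,\dots,\alpha_k$ independently, with density $\omega(\cdot,J)$ relative to $\bar\mu$. The signs remain independent of everything else. Let $\nu$ be the conditional law of $J$ given $T$, and let $\nu_l$ be its conditional law given $T_{-l}=(\alpha_i)_{i\ne l}$. The new state consists of $\Omega'$ and
\[
\pi'=\nu_k,\qquad \A'=\{\alpha\in\A^\circ:G_{\pi'}(b_\alpha)\le D/k\}.
\]
Clearly $\E\pi'=\pi$, so (a) follows from \eqref{eq:P} and Markov's inequality.

The expected increase of $\KL(\cdot\|\mathrm{unif})$ is the mutual information $I(J;T_{-k})$. Using $(1+x)\log(1+x)\le x(1+\log(1+x))$, we find
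\[
I(J;T_{-k})\le k\sum_j\pi(j)\,\E_\alpha[\omega\log\omega]\le k\sum_j\pi(j)\tau_j\big(1+\log(1+\theta^2)\big)\lesssim\ell\,\theta^2\EE .
\]
The second term of the cost is linear in $\pi$ and was bounded in Step 1. This proves (b).

\smallskip
\emph{Step 4: the large entries.} Define
\[
\chi_l=\one\{G_{\nu_l}(b_{\alpha_l})\le D/k\},\qquad
\xi_l=\frac{b_{\alpha_l}(J)}{\omega(\alpha_l,J)},\qquad
U=\sum_l\varepsilon_l\chi_l\xi_l .
\]
Given $J$, the $\xi_l$ are independent. They satisfy $\|\xi_l\|_\infty\le\max_x2x/(1+\theta^2x^2)=1/\theta$ and $\E[\xi_l(a)^2\mid J]\le2\,\E_\alpha b_\alpha(J,a)^2$. Applying Lemma~\ref{lem:ros} conditionally on $J$ gives
\begin{equation}\label{eq:U}
\E\|U\|_r\lesssim r\,\theta^{-\eta}\EE^{1/r}.
\end{equation}
The denominator of $\xi_k$ cancels the density of $\alpha_k$. By symmetry in $l$, therefore,
\begin{equation}\label{eq:pair}
\E\langle F(J),U\rangle=k\,\E\Big[\chi_k\frac{\|b_{\alpha_k}(J)\|_2^2}{\omega(\alpha_k,J)}\Big]
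=\E\Big[k\,\E_\alpha\one_{\A'}(\alpha)\,G_{\pi'}(b_\alpha)\Big].
\end{equation}
This is the contribution of the large entries to $\E\,\EE'$. Since $\E\pi'=\pi$, the contribution of the small entries is bounded by \eqref{eq:small}. It remains to bound the left side of \eqref{eq:pair}.

\smallskip
\emph{Step 5: returning to the product law.} We can generate $T$ as follows. Draw $T'\sim\bar\mu^{\otimes k}$ independently of $J$. Then replace each entry, independently with probability $\tau_J/(1+\tau_J)\le\theta^2/k$, by a fresh sample whose density is proportional to $\|b_\alpha(J)\|_2^2$. Every fresh sample lies in $\A^\circ$. As $k\ge D^{10}$,
\[
\E\,G_\pi\big(F(\varepsilon,T)-F(\varepsilon,T')\big)\le k\cdot\frac{\theta^2}k\cdot2\Big(\frac Dk+\frac1k\Big)\le4D^{-7}.
\]
Put $h=\E[\tilde f(\varepsilon,T')\mid\varepsilon,T]$ and $w=F(\varepsilon,T)-h$. Both lie in $V$ and are functions of $(\varepsilon,T)$. By Lemma~\ref{lem:lin} and Jensen's inequality,
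\[
\|h(j)\|_{r'}\le K\quad\text{for all }j,\qquad \E\,G_\pi(w)\le10D^{-7}.
\]
By \eqref{eq:P} and $\omega\le1+\theta^2$, we also have $\E\,G_\nu(w)=\E\|w(J)\|_2^2\le2(1+\theta^2)+2K^2\le3D^2$. The random form $H=G_\nu+D^9G_\pi$ thus satisfies
\begin{equation}\label{eq:Hw}
\E\,H(w)\le13D^2 .
\end{equation}
By H\"older's inequality and \eqref{eq:U}, $\E\langle h(J),U\rangle\lesssim\ell^3\theta^{-\eta}\EE^{1/r}$. So (c) will follow once we show that $\E\langle w(J),U\rangle\lesssim1/D$.

\smallskip
\emph{Step 6: the error term.} We work in $V$ modulo the null space of $G_\pi$, on which all the forms and functionals below vanish. By Bayes' rule,
\[
\nu(j)=\frac{\nu_l(j)\,\omega(\alpha_l,j)}{Z_l},\qquad Z_l=\sum_j\nu_l(j)\,\omega(\alpha_l,j)\ge\frac12,
\]
and $Z_l$ is the density of $\alpha_l$ given $T_{-l}$, relative to $\bar\mu$. Averaging over $J$ given $(\varepsilon,T)$ yields
\[
\E\langle w(J),U\rangle=\E\,y(w),\qquad y=\sum_l\varepsilon_l\chi_ly_l,\qquad y_l(\phi)=Z_l^{-1}G_{\nu_l}(\phi,b_{\alpha_l}).
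\]
Let $\|y\|_H=\sup\{y(\phi):\phi\in V,\ H(\phi)\le1\}$. This is a Euclidean norm that does not depend on the signs, so $\E\|y\|_H^2=k\,\E[\chi_k\|y_k\|_H^2]$.

If $\chi_k=1$, then $Z_k\le1+\theta^2D/k\le2$, and hence $\nu\ge\pi'/4$. In that case $H\ge H'/4$, where $H'=G_{\pi'}+D^9G_\pi$ depends only on $T_{-k}$. Let $(\phi_i)$ be an orthonormal basis for $H'$. Then
\[
\E\big[\chi_k\|y_k\|_H^2\bigm|T_{-k}\big]\le8\sum_i\E_\alpha\big[\one_{\A'}(\alpha)\,G_{\pi'}(\phi_i,b_\alpha)^2\big].
\]
The nonzero entries of $b_\alpha$ exceed $1/\theta$ in modulus. For $\alpha\in\A'$, Cauchy--Schwarz on the support of $b_\alpha$ therefore gives
\[
G_{\pi'}(\phi,b_\alpha)^2\le\frac Dk\sum_{j,a}\pi'(j)\,\theta^2b_\alpha(j,a)^2\,\phi(j,a)^2 .
\]
By the choice of $\Omega'$, $\E_\alpha b_\alpha(j,a)^2\le D/(gk)$. Finally, $\sum_iG_{\pi'}(\phi_i)\le D^{-9}\tr(G_\pi^{-1}G_{\pi'})$, and the trace has mean at most $n$ because $\E\pi'=\pi$. Altogether,
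\[
\E\|y\|_H^2\le8k\cdot\frac{D^2\theta^2}{gk^2}\cdot\frac n{D^9}=\frac{8\theta^2R}{D^7}\le8D^{-4}.
\]
With \eqref{eq:Hw} and Cauchy--Schwarz, this gives $\E\,y(w)\le11/D$.
\end{proof}

\subsection{From low energy to low rank}

Put $I=\lfloor\log_2D\rfloor$ and $t_i=2^i$. Start from the state $(\mu,\Omega_0,[M]\times[g])$, of energy $\EE_0\le1$. Apply Lemma~\ref{lem:key} successively with $\theta_i=t_i^{1/r'}$, for $i=1,\dots,I$. This produces random states $(\pi_i,\Omega_i,\A_i)$, of energy $\EE_i$, with $\E\pi_i=\mu$ and $\Omega_i\subseteq\Omega_0$.

We claim that $\E\,\EE_i\le Bt_i^{-\eta}$, where $B$ is a large constant multiple of $\ell^6$. If this holds for $i-1$, then (c) and Jensen's inequality give
\[
\E\,\EE_i\lesssim\ell^3t_i^{-\eta/r'}\big(2Bt_i^{-\eta}\big)^{1/r}+1/D\lesssim\ell^3\sqrt B\,t_i^{-\eta},
\]
which closes the induction. Since $2/r'-\eta=1$, it follows that $\theta_i^2\,\E\,\EE_{i-1}\le2Bt_i$. Summing (b) and (a) over the steps, we obtain
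\begin{equation}\label{eq:iter}
\E\cost(\pi_i,\Omega_i)-\cost(\mu,\Omega_0)\lesssim\ell^7t_i/D,\qquad \E\,\bar\mu(\A_i^c)\le2i/D .
\end{equation}

Give $V$ the Euclidean structure $G_{\mu,\Omega_0}+G_0$, and regard $A_i=G_{\pi_i,\Omega_i}+G_0$ as a positive definite operator. Then $\E A_i\preceq\mathrm{Id}$. Because $(\mu,\Omega_0)$ minimizes \eqref{eq:pot}, the bound \eqref{eq:iter} implies
\[
\E\big[\tr A_i-n-\log\det A_i\big]\lesssim\ell^8\,nt_i/D .
\]
Each eigenvalue $x$ of $A_i$ contributes $x-1-\log x\ge0$, and it contributes at least $1/6$ if $x\le1/2$. Let $W_i$ be the span of the eigenvectors with eigenvalue at most $1/2$. Then $\E\dim W_i\lesssim\ell^8nt_i/D$, and $\operatorname{dist}(\phi,W_i)^2\le2A_i(\phi)$ for all $\phi\in V$.

Note also that $k\,\E_\alpha G_0(P_\alpha)\le1/D\le t_i^{-\eta}$. By Markov's inequality, for each $i$ we can fix a realization in which
\begin{equation}\label{eq:W}
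\dim W_i\lesssim\frac{\ell^8nt_i}D,\qquad
\E_\alpha\big[\one_{\A_i}(\alpha)\operatorname{dist}(P_\alpha,W_i)^2\big]\lesssim\frac{\ell^6t_i^{-\eta}}k,\qquad
\bar\mu(\A_i^c)\lesssim\frac\ell D .
\end{equation}
By \eqref{eq:P}, this holds for $i=0$ as well, with $W_0=\{0\}$ and $\A_0=[M]\times[g]$.

Let $\A=\bigcap_i\A_i$. Then $\bar\mu(\A^c)\lesssim\ell^2/D$. Since $C\le\sqrt D$ and $D$ is large, $\bar\mu(\A^c)\le1/(8C)$. Let $x_\alpha\in V$ represent the functional $\phi\mapsto\one_{\Omega_0}(\alpha)\phi(\alpha)$ in our Euclidean structure. By \eqref{eq:P} and \eqref{eq:trace},
\[
\E_\alpha\big[\one_\A(\alpha)\langle P_\alpha,x_\alpha\rangle\big]\ge\frac1{8C},\qquad\text{while}\qquad
\E_\alpha\,x_\alpha x_\alpha^\top=\frac1gG_{\mu,\Omega_0}\preceq\frac1g\,\mathrm{Id}.
\]

Let $\Pi_i$ be the orthogonal projection onto $W_0+\dots+W_i$, and let $\Pi_{I+1}=\mathrm{Id}$. For $0\le i\le I$, the projection $\Pi_{i+1}-\Pi_i$ annihilates $W_i$ and has rank $\lesssim\ell^8nt_i/D$; for $i=I$ this uses $t_I>D/2$. These projections sum to the identity. By Cauchy--Schwarz and \eqref{eq:W},
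\[
\frac1{8C}\lesssim\sum_{i=0}^I\Big(\frac{\ell^6t_i^{-\eta}}k\Big)^{1/2}\Big(\frac{\ell^8nt_i}{Dg}\Big)^{1/2}\lesssim\ell^8\sqrt{RD^{-\eta}}.
\]
This is \eqref{eq:goal}, and Theorem~\ref{thm:lower} is proved. \qed

\section{Proof of Theorem \ref{thm:upper}}

In both parts we verify \eqref{eq:NSP}, using a weighted form of the argument of \cite{BGIKS}. Let $A$ be a binary matrix with $d$ ones per column, and identify each row with its support. Let $x\ge0$ be a vector such that, within each row, every entry of $x$ is at most the sum of the others.

Let $\HH$ be a set of columns, ordered by decreasing $x$. Let $v\ge0$ be weights that are supported on $\HH$ and nonincreasing in this order. For a row $\rho$ that meets $\HH$, let $\alpha(\rho)$ be its first element of $\HH$, and put
\[
Y(\alpha)=\sum_{\rho\ni\alpha,\ \alpha(\rho)\ne\alpha}v(\alpha(\rho)).
\]
Sums over $\rho$ run over the rows that meet $\HH$. Then
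\begin{equation}\label{eq:first}
d\,\langle v,x\rangle\le\sum_\rho v(\alpha(\rho))\sum_{\alpha\in\rho}x(\alpha)\le2\langle Y,x\rangle .
\end{equation}
Suppose further that $v=1$ on the set $\mathcal K$ of the first $k$ elements of $\HH$, and that $A$ is a $(k,d,\epsilon)$-expander. For $m\le k$, the values of $Y$ on the first $m$ elements then sum to at most $\epsilon dm$. Summation by parts gives
\begin{equation}\label{eq:top}
\langle Y,x_{\mathcal K}\rangle\le\epsilon d\,\|x_{\mathcal K}\|_1 .
\end{equation}

\subsection{Part (i)}

If $M<2k$, take the identity. Otherwise let $A$ be a $(2k,d,\epsilon)$-expander with $\epsilon=1/24$, $M$ columns and $O(k\log(eM/k))$ rows \cite{BGIKS}, and take $\X=A\otimes I_g$. For $z\in\ker\X$, the vector $x(j)=\|z(j)\|_q$ has the required property, by the triangle inequality.

Split $[M]$, in order of decreasing $x$, into sets $\cS_0,\cS_1,\dots$ of size $k$, the last possibly smaller. Take $\HH=\mathcal K=\cS_0$. By expansion of $\cS_0\cup\cS_l$, the values of $Y$ on $\cS_l$ sum to at most $2\epsilon dk$. Also $\sum_{l\ge1}k\max_{\cS_l}x\le\|x\|_1$. So \eqref{eq:first} and \eqref{eq:top} give $\|x_{\cS_0}\|_1\le6\epsilon\|x\|_1$, which is \eqref{eq:NSP}. \qed

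\subsection{Part (ii)}

Let $c_0$ be a large absolute constant, and set
\[
\Theta=c_0\log\Lambda,\quad d=\Big\lceil\Theta\Big(\Lambda^{1/q'}+\frac\Lambda{\log g}\Big)\Big\rceil,\quad R=\Theta d^{2-q'},\quad N=\Big\lceil\frac{Rkg}d\Big\rceil,\quad m_*=\frac{kg}{d^{q'}},\quad\epsilon=\frac1{100}.
\]
For bounded $\Lambda$ the identity matrix suffices. So we assume that $\Lambda$ is large in terms of $c_0$, and in particular that $d^4\le\Lambda^5\le g$. Then $m_*\ge k\sqrt g$ and $N\ge\Theta dm_*$. We will use $O(Rkg)$ rows. This is the asserted number, because $2-q'=\frac{q-2}{q-1}$ and $(2-q')/q'=1-2/q$. From here on, implied constants do not depend on $c_0$.

The matrix $\X$ has two parts. The first is Gaussian. With $O(sg+s\log(eM/s))$ rows, a Gaussian matrix can be chosen so that its kernel satisfies $\|z\|_2\lesssim\|z\|_{2,1}/\sqrt s$ \cite{EM}. Take $s=\lceil Rk\rceil$, or use the identity if $2s>M$. By H\"older's inequality,
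\begin{equation}\label{eq:gauss}
\|z\|_2\lesssim g^{1/2-1/q}(Rk)^{-1/2}\|z\|_{q,1}\qquad\text{for }z\in\ker\X .
\end{equation}
The second part, $A$, has $d$ layers of $N$ rows. In each layer, each column has a single one, in an independent and uniformly random position. For a set $\HH$ of columns, let $c_\HH(\alpha)$ be the number of rows that contain both $\alpha$ and an element of $\HH\setminus\{\alpha\}$.

\begin{lemma}\label{lem:count}
With positive probability, $A$ is a $(k,d,\epsilon)$-expander and
\[
\sum_{\alpha\in\mathcal U}c_\HH(\alpha)^{q'}\lesssim|\HH|\,d^{q'}/\Theta
\]
for every union $\mathcal U$ of $2k$ blocks and every $\HH\subseteq\mathcal U$ with $k\le|\HH|\le m_*$.
\end{lemma}

\begin{proof}
Expose the ones of $m\le k$ given columns in turn. Each falls in an occupied row with probability at most $m/N$. By Chernoff's bound, these columns fail to expand with probability at most $(em/(\epsilon N))^{\epsilon dm}\le(m/(k\sqrt g))^{\epsilon dm}$. There are at most $(e^{\Lambda+1}k/m)^m$ such sets, and $d\log g\ge\Theta\Lambda$. So expansion fails with probability at most $\sum_{m\ge1}e^{-3m}$.

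Now fix $\mathcal U$, an integer $m\in[k,m_*]$, and $\HH'\subseteq\mathcal U$ with $|\HH'|\le m$. Put $\psi=dm/N$ and $h=\log(em_*/m)\ge1$, so that $\psi\le e^{-h}$. Condition on the columns of $\HH'$. The variables $c=c_{\HH'}(\alpha)$, for $\alpha\notin\HH'$, are then independent, and $\Pr(c=i)\le\psi^i/i!$.

Let $\lambda=\min\{1,h/(2d^{q'-1})\}$. For $1\le i\le d$ we have $i^{q'}\le1+2d^{q'-1}(i-1)$, so $\lambda i^{q'}\le1+h(i-1)$. Using $e^t\le1+te^t$,
\[
\E\,e^{\lambda c^{q'}}\le1+\lambda\sum_{i\ge1}i^2e^{1+h(i-1)}\frac{\psi^i}{i!}\le1+15\lambda\psi .
\]
Hence, except with probability $e^{-u}$,
\begin{equation}\label{eq:dec}
\sum_{\alpha\in\mathcal U\setminus\HH'}c_{\HH'}(\alpha)^{q'}\le30kg\psi+u/\lambda .
\end{equation}
With $u=2k\Lambda+m\log(2ekg/m)+3m$, a union bound over $\mathcal U$, $m$ and $\HH'$ leaves failure probability at most $\sum_{m\ge1}e^{-3m}$.

We estimate the right side of \eqref{eq:dec}. First, $kg\psi\le md^{q'}/\Theta$ and $u\lesssim m\Lambda$. Next, $\log(2ekg/m)\le h+5\log\Lambda$. Also $mh$ increases on $[k,m_*]$, so $mh\ge\frac k2\log g$. Therefore
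\[
\frac u\lambda\le u+2d^{q'-1}\frac uh\lesssim m\Big(\Lambda+d^{q'-1}\Big(\frac\Lambda{\log g}+\log\Lambda\Big)\Big)\lesssim\frac{md^{q'}}\Theta .
\]
Finally, given $\HH$ of size $m$, let $\HH'$ contain each of its elements independently with probability $1/2$. Conditionally on $\alpha\notin\HH'$, the mean of $c_{\HH'}(\alpha)$ is at least $c_\HH(\alpha)/2$. By Jensen's inequality, $c_\HH(\alpha)^{q'}\le8\,\E[\one\{\alpha\notin\HH'\}c_{\HH'}(\alpha)^{q'}]$. Averaging \eqref{eq:dec} over $\HH'$ completes the proof.
\end{proof}

Fix such an $A$. Let $z\in\ker\X$ with $\|z\|_{q,1}=1$, and let $x=|z|$. Order the blocks by decreasing $\ell_q$-norm, and group them into unions $\cS_0,\cS_1,\dots$ of $k$ blocks, the last possibly smaller. Comparing each group with the previous one gives $k^{1/q'}\sum_{l\ge1}\|x_{\cS_l}\|_q\le1$.

Let $\mathcal K\subseteq\HH$ index the $k$ and the $\lfloor m_*\rfloor$ largest entries of $x$ in $\cS_0$, respectively. By \eqref{eq:gauss},
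\[
k^{1/q'}\|x_{\cS_0\setminus\HH}\|_q\le k^{1/q'}m_*^{1/q-1/2}\|z\|_2\lesssim\sqrt{d^{2-q'}/R}=\Theta^{-1/2},
\]
so the left side is at most $\epsilon$. By H\"older's inequality,
\begin{equation}\label{eq:Sigma}
\|z_{\cS_0}\|_{q,1}\le\Sigma+\epsilon,\qquad\text{where }\ \Sigma=\|x_{\mathcal K}\|_1+k^{1/q'}\|x_{\HH\setminus\mathcal K}\|_q .
\end{equation}

Let $t=\max\{\min_{\mathcal K}x,\ k^{-1/q}\|x_{\HH\setminus\mathcal K}\|_q\}$. Take $v=1$ on $\mathcal K$ and $v=(x/t)^{q-1}$ on $\HH\setminus\mathcal K$, with $0/0=0$. Then $v$ is nonincreasing and $\|v\|_{q'}^{q'}\le2k$. If $t$ equals the second expression in its definition, then $\langle v,x\rangle=\Sigma$. Otherwise $\langle v,x\rangle\ge\|x_{\mathcal K}\|_1\ge\Sigma/2$.

To bound $Y$, let $\HH_i=\{\alpha:v(\alpha)>2^{-i}\}$ for $i\ge1$. Then $k\le|\HH_i|\le m_*$ and $Y(\alpha)\le\sum_i2^{-i}c_{\HH_i}(\alpha)$. The counts are integers between $0$ and $d$. So the terms lying more than $\lceil\log_2d\rceil$ places after the first nonzero term add up to at most that term. By H\"older's inequality,
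\[
Y(\alpha)^{q'}\lesssim\log d\,\sum_i2^{-iq'}c_{\HH_i}(\alpha)^{q'} .
\]
Moreover, $\sum_i2^{-iq'}|\HH_i|\le2\|v\|_{q'}^{q'}\le4k$. Lemma~\ref{lem:count} now gives $\|Y_{\cS_l}\|_{q'}^{q'}\lesssim kd^{q'}/c_0$ for every $l\ge0$. For large $c_0$, this yields $\|Y_{\cS_l}\|_{q'}\le\epsilon dk^{1/q'}$. From \eqref{eq:first} and \eqref{eq:top},
\[
\frac\Sigma2\le2\epsilon\Big(\|x_{\mathcal K}\|_1+k^{1/q'}\|x_{\cS_0\setminus\mathcal K}\|_q+k^{1/q'}\sum_{l\ge1}\|x_{\cS_l}\|_q\Big)\le2\epsilon(\Sigma+2).
\]
Thus $\Sigma\le1/12$, and \eqref{eq:Sigma} gives \eqref{eq:NSP}. \qed

\section{Comparison to state-of-the-art}\label{sec:comp}

The table lists the optimal number of measurements in the regime of Corollary~\ref{cor}(ii).

\begin{center}
\begin{tabular}{lll}
\hline
Block norm & Measurements & Source\\
\hline
$q=1$ & of order $kg$ & \cite{IR}\\
$1<q\le2$ & of order $kg$ & \cite{EM,BCDH} for $q=2$; a consequence of \cite{PT}\\
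$2<q<\infty$ & $kg(\log p)^{1-2/q+o(1)}$ & Theorems \ref{thm:lower} and \ref{thm:upper}(ii)\\
$q=\infty$ & $kg(\log p)^{1-o(1)}$ & Theorems \ref{thm:lower} and \ref{thm:upper}(i)\\
\hline
\end{tabular}
\end{center}

The lower bounds of \cite{IR} concern matrices with the model RIP-1, whereas Theorem~\ref{thm:lower} assumes only that recovery succeeds. The guarantee of \cite{KBH} holds for any model expander with $\epsilon<1/(2+4g)$. Theorem~\ref{thm:upper}(i), a routine adaptation of \cite{BGIKS}, avoids this dependence on $g$ by using a tensor product. The matrices in Theorem~\ref{thm:upper}(ii) need $k$-sets to expand, but also need the finer count of Lemma~\ref{lem:count}.

In \cite{KBH}, sparse matrices are recommended for their speed. For $q>2$ there is a further reason to use them: a Gaussian matrix alone needs polynomially more rows.

\begin{proposition}
Let $2\le q\le\infty$, $C\ge1$, $k\le M/2$ and $n\le p/8$, and put $\bar q=\min\{q,\log(eg)\}$. There is an absolute constant $c>0$ such that, if $n\le c\,kg^{2-2/q}/(\bar qC^2)$, then with probability at least $0.9$ a standard Gaussian $\X$ admits no decoder satisfying \eqref{eq:guar}.
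\end{proposition}

\begin{proof}
Let $v$ have a single entry $1$ in each of the first $k$ blocks. Let $B$ consist of the $p'\ge p/2$ columns outside these blocks, and put $u=B^+\X v$. The law of $u$ is rotation invariant, and $\E\|u\|_2^2=k\,\E\tr(BB^\top)^{-1}=kn/(p'-n-1)\le4kn/p$. Hence $\E\|u\|_{q,1}\lesssim\sqrt{\bar qkn}\,g^{1/q-1}$. Since $\|v\|_{q,1}=k$, Markov's inequality shows that \eqref{eq:quot} fails with probability at least $0.9$.
\end{proof}

Several of our tools have earlier sources. Lemma~\ref{lem:lin} adapts Pisier's polynomial argument for bounding the Rademacher projection \cite{Pisier}. Spending entropy to reach a stable measure, as in \eqref{eq:pot}, is in the spirit of pinning lemmas and of \cite{Eldan}. The final step is a multiscale form of the comparison between rank, trace and Frobenius norm used in \cite{Alon}. Counting edges between level sets, as in Lemma~\ref{lem:count}, is standard for sparse random graphs \cite{FO}, and sparse binary matrices were used for $\ell_q$ restricted isometries in \cite{AGR}. The main new ingredient is Lemma~\ref{lem:key}.

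\section{Conclusions}

The saving offered by block sparsity depends on the norm placed on the blocks. For polynomially related parameters, the whole logarithm is saved when $q\le2$, its $(2/q)$th power is saved when $2<q<\infty$, and essentially nothing is saved when $q=\infty$.

Several gaps remain. We have not tried to optimize the iterated logarithms, and we do not know whether they are needed. Our bounds need not match when $g<\log(M/k)$ or $k<\log^{10}(M/k)$. For finite $q>2$, they also leave a gap when $g$ is only polylogarithmic in $M/k$, or is much larger than every power of $M/k$.

\end{document}
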